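\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\N{\mathcal{N}}
\def\L{\mathcal{L}}
\def\A{\mathfrak{A}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\newcounter{lemma}\newcounter{property}\newcounter{corol}\newcounter{remark}
\newenvironment{lemma}{\par\medskip\refstepcounter{lemma}\textbf{Lemma \thelemma.} \itshape}{\par\medskip}
\newenvironment{property}{\par\medskip\refstepcounter{property}\textbf{Proposition \theproperty.} \itshape}{\par\medskip}
\newenvironment{corollary}{\par\medskip\refstepcounter{corol}\textbf{Corollary \thecorol.} \itshape}{\par\medskip}
\newenvironment{remark}{\par\medskip\refstepcounter{remark}\textbf{Remark \theremark.} }{\par\medskip}

\begin{document}

\title{Variation of the classical capacity of quantum channels at fixed distances and tightness of its continuity bound}
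\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov proved that the classical capacities of channels $\Phi$ and $\Psi$ with $d$-dimensional output differ by at most $2\eps\log d+O(1)$ if $\frac12\|\Phi-\Psi\|_\diamond\le\eps$. He left open whether the factor $2$, which is absent for the Holevo capacity, is needed.

For every fixed $\eps\in(0,1)$ we construct such channels whose classical capacities differ by at least $(\kappa(\eps)-o(1))\log d$ as $d\to\infty$, where
$$
\kappa(\eps)=\eps+(1-\eps)^2\min\left\{\frac{\eps}{1+\eps},\,\frac14\right\}.
$$
Their input dimension is finite but exponential in a power of $d$. Since $\kappa(\eps)>\eps$, the main term $\eps\log d$ is insufficient at every distance in $(0,1)$. Since $\kappa(\eps)\ge2\eps-3\eps^2$, Shirokov's bound is tight in his sense.

The proof determines to the leading order the regularized capacity of a family of superadditive channels under any amount of depolarizing noise. It rests on a lower bound for the quantum conditional mutual information in terms of anticommuting observables.
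\end{abstract}

\tableofcontents

\section{Introduction}

A continuity bound tells how much a capacity can change when a channel is replaced by a nearby one. For the regularized capacities such bounds were first obtained by Leung and Smith \cite{LS}. Using Winter's technique \cite{W}, Shirokov \cite{Sh} showed that channels with $d$-dimensional output and $\frac12\|\Phi-\Psi\|_\diamond\le\eps$ satisfy
\begin{align}
|C_\chi(\Phi)-C_\chi(\Psi)|&\le \eps\log d+g(\eps),\label{CB-chi}\\
|C(\Phi)-C(\Psi)|&\le 2\eps\log d+g(\eps),\label{CB-C}
\end{align}
where $C_\chi$ is the Holevo capacity, $C$ is the classical capacity and $g(\eps)=(1+\eps)\log(1+\eps)-\eps\log\eps$. He proved that (\ref{CB-chi}) and his bounds for the quantum and entanglement-assisted capacities are tight.\footnote{As in \cite{Sh}, this means that the supremum over all pairs of channels of the ratio of the two sides of the bound has upper limit $1$ as $d\to\infty$.} Bound (\ref{CB-C}) is the only capacity bound in \cite{Sh} which is not shown to be tight: the example given there attains half of its main term. The sharp continuity bound for the conditional entropy is now known \cite{BCKLZ}, but it does not decide which main term is right for $C$.

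The question is tied to the additivity problem. By (\ref{CB-chi}),
$$
C(\Phi)-C(\Psi)\le[C(\Phi)-C_\chi(\Phi)]+\eps\log d+g(\eps).
$$
So, an example exceeding the main term $\eps\log d$ at a fixed distance needs a violation of additivity of order $\log d$. It also needs an \emph{upper} bound on the regularized capacity $C(\Psi)$, showing that the perturbation destroys this gain for all block lengths.

Additivity was disproved by Hastings \cite{Has}. Unbounded violations in finite dimensions \cite{Wang,SG} and small explicit examples \cite{CLW,needle} were found recently (further references are given in \cite{needle}). The closest earlier result on the second requirement that we know is due to Collins and Youn \cite{CY}, who controlled the regularized minimal output entropy of infinite-dimensional channels by Haagerup's inequality.

In this paper we meet both requirements. Let
\begin{equation}\label{kappa}
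\kappa(\eps)\doteq\eps+(1-\eps)^2\min\left\{\frac{\eps}{1+\eps},\,\frac14\right\}.
\end{equation}
For each fixed $\eps\in(0,1)$ we construct channels at distance at most $\eps$ such that
$$
C(\Phi)-C(\Psi)\ge(\kappa(\eps)-o(1))\log d\quad\textrm{as}\quad d\to\infty
$$
(Proposition \ref{main}). For example, $\kappa(0.01)>0.0197$ and $\kappa(1/3)=4/9$. It follows that (\ref{CB-C}) is tight, and that the factor $2$ cannot be lowered even if $g(\eps)$ is replaced by an arbitrary function of $\eps$.

Our basic channel applies a certain reflection with probability $1/2$ and then discards a subsystem. Channels which split their input in a randomly chosen way were used for additivity violation by Cheng, Lovitz and Wu \cite{CLW}, and the use of a maximally entangled input for two copies goes back to Hayden and Winter \cite{HW}. On this input our two reflections cancel. The resulting code is fragile, because depolarizing one output makes its partner useless as well. This is the source of the factor $2$.

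The main work is to show that no other code is more robust. Section 3 contains the necessary bound for the conditional mutual information. Section 4 turns it into an inequality for the conditional entropies of one output. In Section 5 we compute the capacities and compare them.

The result has three limitations. The input dimension is exponential in a power of $d$. The proof uses compactness and gives no rate for the term $o(1)$. Finally, at a given $\eps$ the optimal coefficient of $\log d$ is only located between $\kappa(\eps)$ and $\min\{2\eps,1\}$. We do show that for $\eps\le1/3$ the value $\kappa(\eps)$ is optimal for the two-use Holevo capacity, among pairs of channels having a common component of weight $1-\eps$.

\section{Preliminaries}

All quantum systems are finite-dimensional and $\log$ is the natural logarithm. We write $H(\rho)$, $H(A|B)$ and $I(A\!:\!B|G)$ for the entropy, the conditional entropy and the quantum conditional mutual information (QCMI). We use the standard properties of QCMI \cite{Wilde}: nonnegativity, the chain rule, monotonicity under channels acting on $A$ or $B$, and the bound $I(A\!:\!B|G)\le2\log\min\{\dim\H_A,\dim\H_B\}$. We also use the inequalities
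\begin{equation}\label{mix}
0\le H\Big(\sum_kp_k\rho_k\Big)-\sum_kp_kH(\rho_k)\le-\sum_kp_k\log p_k .
\end{equation}
The binary entropy is denoted by $h_2$.

For a Hermitian operator $Y$, the symbol $[Y]_+$ denotes its positive part and $\{Y\ge x\}$ its spectral projector for $[x,+\infty)$. The projector $\{Y<x\}$ is the complementary one. Frenkel's formula for the relative entropy \cite{Fr}, in the form given by Hirche and Tomamichel \cite{HT}, reads
\begin{equation}\label{Fr}
H(\rho\,\|\,\sigma)=\int_1^{\infty}\left(x^{-1}\Tr[\rho-x\sigma]_++x^{-2}\,\Tr[\sigma-x\rho]_+\right)dx .
\end{equation}

A \emph{Pauli string} on a system $B$ of $m$ qubits is a tensor product of matrices from the set $\{I,\sigma_x,\sigma_y,\sigma_z\}$. Let $d=2^m$. For an operator $Y$ on $\H_{BD}$ the average of $WYW$ over the $d^2$ Pauli strings $W$ equals $d^{-1}I_B\otimes\Tr_BY$. Hence
\begin{equation}\label{pinch}
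Y\le d\,I_B\otimes\Tr_BY\quad\textrm{if}\quad Y\ge0 .
\end{equation}
Tensor factors equal to the unit operator will often be omitted.

The Holevo capacity $C_\chi(\Phi)$ is the supremum of $H(\sum_ip_i\Phi(\rho_i))-\sum_ip_iH(\Phi(\rho_i))$ over input ensembles. The classical capacity is $C(\Phi)=\sup_nn^{-1}C_\chi(\Phi^{\otimes n})$ \cite{Wilde}. We call $C_2(\Phi)\doteq\frac12C_\chi(\Phi^{\otimes2})$ the \emph{two-use Holevo capacity}, so that $C_\chi\le C_2\le C$.

\section{A lower bound for QCMI in terms of anticommuting observables}

Let $F=F^1\ldots F^r$ be a system of $r$ qubits. The operators
\begin{equation}\label{gamma}
\gamma_l=\sigma_z^{\otimes(l-1)}\otimes\sigma_x\otimes I^{\otimes(r-l)},\qquad l=1,\ldots,r,
\end{equation}
are real symmetric unitaries which anticommute pairwise. The squares of their expectations in any state sum to at most $1$ (see \cite{WW}). We need a version of this fact with quantum side information. As in Nayak's bound for random access codes \cite{Nay}, we treat one qubit at a time and add the results by the chain rule.

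\subsection{One observable}

\begin{lemma}\label{one}
Let $\rho$ be a state of a system $GQ$, where $Q$ is a qubit, and let $\Theta$ be a Hermitian unitary on $\H_G$. Put $U=\Theta\otimes\sigma_z$, $\gamma=\Theta\otimes\sigma_x$ and
$$
\omega_{GQT}=\textstyle\frac12\,\rho\otimes|0\rangle\langle0|+\frac12\,U\rho U\otimes|1\rangle\langle1| .
$$
Then for any integer $N\ge0$
$$
(\Tr\rho\gamma)^2\le32(N+1)^4\left[I(T\!:\!Q|G)_\omega+2^{-N}\right].
$$
\end{lemma}

\emph{Proof.} By continuity we may assume that $\rho$ is invertible. Put $\eta=\Tr\rho\gamma$, $\rho_0=\frac12(\rho+U\rho U)$, $\delta=\frac12(\rho-U\rho U)$ and $\rho_s=\rho_0+s\delta$. For $s,w\in[-1,1]$ the map
$$
\L_{s,w}(h)=\textstyle\frac12\left[(1+w)\rho_sh+(1-w)h\rho_s\right]
$$
is positive definite with respect to the Hilbert--Schmidt inner product. Consider the quadratic form (cf. \cite{LR})
\begin{equation}\label{var}
j(s,w)\doteq\langle\delta,\L_{s,w}^{-1}\delta\rangle=\max_h\left\{2\,\mathrm{Re}\langle h,\delta\rangle-\langle h,\L_{s,w}h\rangle\right\}.
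\end{equation}
Define $j_G$ in the same way from the marginals of $\rho_s$ and $\delta$ on $G$. Restricting the maximum to operators $h\otimes I_Q$ shows that $q\doteq j-j_G\ge0$.

In an eigenbasis of $\rho_s$ with eigenvalues $p_a$ we have
$$
-\frac{d^2}{ds^2}H(\rho_s)=\sum_{a,b}|\delta_{ab}|^2\,\frac{\log p_a-\log p_b}{p_a-p_b}=\frac12\int_{-1}^1j(s,w)\,dw .
$$
The function $H(\rho_s)$ is even and $I(T\!:\!GQ)_\omega=H(\rho_0)-H(\rho_1)$. The same holds for the marginals on $G$. Hence Taylor's formula gives
\begin{equation}\label{gap}
I(T\!:\!Q|G)_\omega=\frac14\int_{-1}^1\!\int_{-1}^1(1-|s|)\,q(s,w)\,ds\,dw\ge\frac{\bar q}{32},
\end{equation}
where $\bar q$ is the mean value of $q$ over the square $|s|,|w|\le1/5$.

Next we show that $q(0,0)\ge\eta^2$. The maximizer $h$ for $j_G(0,0)$ is Hermitian. It anticommutes with $\Theta$, since $\Theta$ commutes with $\Tr_Q\rho_0$ and anticommutes with $\Tr_Q\delta$. So $(h+\eta\gamma)^2=h^2+\eta^2I$. Also $\Tr\,\delta\gamma=\eta$, since $U\gamma U=-\gamma$. Substituting $h+\eta\gamma$ in (\ref{var}) gives $j(0,0)\ge j_G(0,0)+\eta^2$.

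It remains to compare $q(0,0)$ with $\bar q$. Write $\L_{s,w}=\L_0+s\L_1+w\L_2+sw\L_3$. Since $-\rho_0\le\delta\le\rho_0$, we have $-\L_0\le\L_k\le\L_0$. So the maps $S_k=\L_0^{-1/2}\L_k\L_0^{-1/2}$ are contractions. Since $\delta=\L_1(I)$, the vector $\xi=\L_0^{-1/2}\delta=S_1\L_0^{1/2}(I)$ has norm at most $1$. We have
$$
j(s,w)=\langle\xi,(\id+sS_1+wS_2+swS_3)^{-1}\xi\rangle,
$$
and $\|sS_1+wS_2+swS_3\|\le1/2$ on the above square. The terms of order at most $N$ in the Neumann series approximate $j$ on this square within $2^{-N}$, and the same is true for $j_G$. Thus $|q-p|\le2^{1-N}$ on the square for a polynomial $p$ of degree at most $N$ in each variable.

A polynomial of degree at most $N$ on an interval is bounded by $(N+1)^2$ times the mean of its absolute value. Indeed, the $k$-th term of its Legendre expansion is bounded by $2k+1$ times this mean. Using this fact in both variables we obtain
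$$
\eta^2\le|p(0,0)|+2^{1-N}\le(N+1)^4(\bar q+2^{1-N})+2^{1-N}.
$$
Together with (\ref{gap}) this proves the lemma. $\square$

\subsection{The whole family}

Put $L_r\doteq32(\log_2r+2)^4$.

\begin{property}\label{Cliff}
Let $\rho$ be a state of a system $ZFG$ and let $y_1,\ldots,y_r$ be Hermitian operators on $\H_Z$ such that $\Tr\rho\,y_l^2\le1$. Then
$$
\sum_{l=1}^r\left[\Tr\rho\,(y_l\otimes\gamma_l)\right]^2\le L_r\left[I(Z\!:\!F|G)_\rho+2\right].
$$
\end{property}

\emph{Proof.} Let $T$ be a uniformly random bit, and let $\omega$ be obtained from $\rho$ by applying $\sigma_z^{\otimes r}$ to $F$ when $T=1$. Put $G_l=GF^1\ldots F^{l-1}$. By the chain rule
\begin{equation}\label{chain}
\sum_lI(ZT\!:\!F^l|G_l)_\omega=I(T\!:\!F|G)_\omega+I(Z\!:\!F|GT)_\omega\le\log2+I(Z\!:\!F|G)_\rho .
\end{equation}
Fix $l$, measure $y_l$ and store the outcome in a register $Y$. Let $p_k$ be the probabilities of the outcomes and $\rho^k_{FG}$ the conditional states obtained from $\rho$. By the Cauchy--Schwarz inequality and Lemma \ref{one} with $\Theta=I_G\otimes\sigma_z^{\otimes(l-1)}$,
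$$
\left[\Tr\rho\,(y_l\otimes\gamma_l)\right]^2\le\sum_kp_k(\Tr\rho^k\gamma_l)^2\le32(N+1)^4\left[I(T\!:\!F^l|G_lY)+2^{-N}\right].
$$
Here $I(T\!:\!F^l|G_lY)\le I(YT\!:\!F^l|G_l)\le I(ZT\!:\!F^l|G_l)_\omega$. Take $N=\lceil\log_2r\rceil$, sum over $l$ and use (\ref{chain}). $\square$\medskip

We will use Proposition \ref{Cliff} in a dual form. It is modelled on the splitting of free unitaries into a row part and a column part by Haagerup and Pisier \cite{HP}.

\begin{corollary}\label{split}
Let $u$ be a unit vector in $\H_Z\otimes\H_{EFGO}$ and $b_l=a_l\otimes\gamma_l$, where $a_1,\ldots,a_r$ are Hermitian unitaries on $\H_E$. There are operators $c_l$ on $\H_{EFGO}$ such that
$$
b_l=c_l+c_l^*\quad\textrm{and}\quad\sum_l\|c_l^*u\|^2\le L_r\left[I(ZE\!:\!F|G)_u+2\right].
$$
\end{corollary}

\emph{Proof.} Let $u=\sum_i\sqrt{q_i}\,e_i\otimes f_i$ be a Schmidt decomposition. Complete $\{f_i\}$ to a basis of $\H_{EFGO}$, with $q_i=0$ for the added vectors. Fix $l$ and let $b_{ik}$ be the matrix of $b_l$ in this basis. Define $c_l$ in the basis $\{f_i\}$ and a Hermitian operator $y$ supported on the span of $\{e_i\}$ by
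$$
(c_l)_{ik}=\frac{q_k}{q_i+q_k}\,b_{ik},\qquad y_{ik}=\frac{2\sqrt{q_iq_k}}{q_i+q_k}\,\overline{b_{ik}},
$$
where $0/0$ is read as $1/2$. Then $b_l=c_l+c_l^*$. Symmetrizing the sums in $i,k$ gives
$$
4\|c_l^*u\|^2=\langle u,(y\otimes b_l)u\rangle=\langle u,y^2u\rangle=\sum_{q_i,q_k>0}\frac{2q_iq_k}{q_i+q_k}\,|b_{ik}|^2\doteq\beta_l .
$$
Proposition \ref{Cliff} with $ZE$ in the role of $Z$ and $y_l=\beta_l^{-1/2}y\otimes a_l$ (or $y_l=0$ if $\beta_l=0$) gives the required bound for $\sum_l\beta_l$. $\square$

\section{On conditional entropies of states invariant under a reflection}

\subsection{The reflection and the main inequality}

Fix $\alpha\in(0,1]$. For $m\in\mathbb{N}$ put $d=2^m$ and $r=\lceil d^\alpha\rceil$. Let $B$ and $E$ be systems of $m$ qubits and $F$ a system of $r$ qubits.

Following Ambainis and Smith \cite{AS}, we use a family of Pauli strings with small bias. Choose Pauli strings $a_1,\ldots,a_r$ such that the channel $\N(Y)=r^{-1}\sum_la_lYa_l$ on $B$ satisfies
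\begin{equation}\label{bias}
\N(W)=\lambda_WW,\quad\lambda_W^2\le6m/r\quad\textrm{for all Pauli strings }W\ne I .
\end{equation}
Such a choice exists. For independent uniformly random strings $\lambda_W$ is the mean of $r$ independent random signs, so by Hoeffding's inequality (\ref{bias}) fails with probability at most $2\cdot4^me^{-3m}<1$.

Define the operator
\begin{equation}\label{X}
X=\frac1{\sqrt r}\sum_{l=1}^ra_l\otimes a_l\otimes\gamma_l=\frac1{\sqrt r}\sum_{l=1}^ra_l\otimes b_l\quad\textrm{on}\quad\H_B\otimes\H_{EF}.
\end{equation}
The operators $a_l\otimes a_l$ are commuting real symmetric unitaries. So the terms of (\ref{X}) anticommute pairwise, and $X$ is real symmetric with $X^2=I$.

Fix $K\in\mathbb{N}$. Let $D_1,\ldots,D_K$ and $G$ be arbitrary systems. Write $D=D_1\ldots D_K$, and let $D_S$ be the union of the systems $D_k$ with $k\in S$. We call a state $\rho$ of $BEFDG$ \emph{admissible} if
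$$
X\rho X=\rho\quad\textrm{and}\quad I(BDE\!:\!F|G)_\rho\le m^2 .
$$
Let $\bar h_k(\rho)$ be the mean of $H(B|D_S)_\rho/\log d$ over all $k$-element sets $S\subseteq\{1,\ldots,K\}$. For $t\in[0,1]$ put
\begin{equation}\label{Jdef}
J_{m,K}(t)\doteq\sup_\rho\int_0^t\left[1-\bar h_{\lfloor K\tau\rfloor}(\rho)\right]d\tau\in[0,2],
\end{equation}
where the supremum is over all systems $D_1,\ldots,D_K,G$ and all admissible states.

\begin{property}\label{site}
For any fixed $\alpha\in(0,1]$, $K\in\mathbb{N}$ and $t\in(0,1]$
$$
\limsup_{m\to\infty}J_{m,K}(t)\le c_\alpha(t)\doteq\max\left\{t\left(1-\frac\alpha2\right),\;t^2\left(1-\frac\alpha4\right)\right\}.
$$
\end{property}

The proof occupies the rest of this section. We pass to a limit in which conditional entropies are described by families of projectors, and show that $X$ shifts these families by $\alpha$.

\subsection{The limit Hilbert space}

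For each $m$ choose an admissible state $\rho_m$ attaining (\ref{Jdef}) within $1/m$. Let $\psi_m\in\H_m\doteq\H_{BD}\otimes\H_{EFGO}$ be a purification of $\rho_m$. Choose a free ultrafilter on $\mathbb{N}$ along which $J_{m,K}(t)$ tends to its upper limit. In this section $\lim$ means the limit along this ultrafilter.

Bounded sequences of vectors $v_m\in\H_m$, taken modulo null sequences, form a Hilbert space with the inner product $\lim\langle v_m,w_m\rangle$. Bounded sequences of operators act on it termwise. We omit the index $m$ and use the same symbol for a sequence and for its terms.

Let $\A$ be the $*$-algebra of bounded sequences of operators on $\H_{BD}$. Let $\K$ be the closed linear span of the vectors
\begin{equation}\label{word}
T_0XT_1X\cdots XT_k\,\psi,\qquad k\ge0,\quad T_0,\ldots,T_k\in\A .
\end{equation}
The space $\K$ is invariant under $\A$ and $X$.

\begin{lemma}\label{key}
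Let $T,T'\in\A$. If the terms of the sequences $T'^*\N(TT^*)T'$ and $T^*\N(T'T'^*)T$ have norms $o(m^{-6})$, then $T^*XT'=0$ on $\K$.
\end{lemma}

\emph{Proof.} We first note two facts about $I(Z\!:\!F|G)$ for an arbitrary system $Z$.

(i) Applying a contraction on $Z$ which succeeds with probability $p$, and normalizing the state, multiplies $I(Z\!:\!F|G)$ by at most $1/p$. To see this, complete the contraction to a two-outcome instrument with outcome $Y$, and use monotonicity together with $I(ZY\!:\!F|G)\ge I(Z\!:\!F|GY)$.

(ii) If $Z=Z'Z''$, a unitary on $Z''F$ increases $I(Z\!:\!F|G)$ by at most $4\log\dim\H_{Z''}$. Indeed, it preserves $I(Z'\!:\!FZ''|G)$, and by the chain rule
$$
|I(Z\!:\!F|G)-I(Z'\!:\!FZ''|G)|=|I(Z''\!:\!F|GZ')-I(Z'\!:\!Z''|GF)|\le2\log\dim\H_{Z''}.
$$

It suffices to prove that $\langle Tv,XT'w\rangle=0$ for vectors $v,w$ of the form (\ref{word}) in which all the $T_j$ are contractions. Let $R$ be a three-level system and let $u$ be the normalization of $|0\rangle\psi+|1\rangle v+|2\rangle w$. It is obtained from $3^{-1/2}(|0\rangle+|1\rangle+|2\rangle)\psi$ in a number of steps independent of $m$. Each step is either an $R$-controlled $X$ or a contraction on $RBD$. The contractions leave the component $|0\rangle\psi$ unchanged, so they succeed with probability at least $1/3$. By (i), (ii) and admissibility, $I(RBDE\!:\!F|G)_u=O(m^2)$.

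Since $L_r=O(m^4)$, Corollary \ref{split} gives $b_l=c_l+c_l^*$ with
$$
\sum_l\left(\|c_l^*v\|^2+\|c_l^*w\|^2\right)=O(m^6).
$$
The operators $c_l$ commute with all operators on $\H_{BD}$. Hence for each $m$
$$
\langle Tv,XT'w\rangle=\frac1{\sqrt r}\sum_l\left(\langle c_l^*v,T^*a_lT'w\rangle+\langle T'^*a_lTv,c_l^*w\rangle\right).
$$
We have $r^{-1}\sum_l\|T^*a_lT'w\|^2=\langle w,T'^*\N(TT^*)T'w\rangle=o(m^{-6})$, and similarly for the second term. By the Cauchy--Schwarz inequality the sum tends to zero. $\square$

\subsection{Level projectors}

For $S\subseteq\{1,\ldots,K\}$ and $s\ge0$ let $\A_S(s)$ be the set of bounded sequences $T$ of operators on $\H_{BD_S}$ such that
$$
\|\Tr_BTT^*\|=O(d^{1-s_1})\quad\textrm{for some}\quad s_1>s .
$$
Factors polynomial in $m$ do not affect this condition. Let $P_S(s)$ be the projector in $\K$ onto the closed span of the subspaces $T\K$, $T\in\A_S(s)$. Informally, $P_S(s)$ is the event that the entropy of $B$ given $D_S$ is less than $(1-s)\log d$. These projectors increase with $S$ and decrease with $s$. By (\ref{pinch}) they vanish for $s\ge2$.

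For finitely many $T_i\in\A_S(s)$ the sequence of projectors $\Pi=\{\sum_iT_iT_i^*\ge1/m\}$ belongs to $\A_S(s)$, and $\Pi T_i=T_i$ on $\K$. We obtain the following approximation property.\smallskip

$(*)$ For any finitely many vectors $v$ in the range of $P_S(s)$ there is a sequence of projectors $\Pi\in\A_S(s)$ making all the norms $\|\Pi v-v\|$ as small as we wish.

\begin{lemma}\label{ent}
For $\varphi=\psi$ and for $\varphi=X\psi$
$$
1-\lim\frac{H(B|D_S)_{\rho}}{\log d}\le\int_0^2\|P_S(s)\varphi\|^2\,ds .
$$
\end{lemma}

\emph{Proof.} In both cases $\varphi$ purifies $\rho$. Put $\sigma=d^{-1}I_B\otimes\rho_{D_S}$ and $\nu(s)=\Tr[\rho_{BD_S}-d^s\sigma]_+$. By (\ref{pinch}), $\nu(s)=0$ for $s\ge2$. So (\ref{Fr}) gives
\begin{equation}\label{nu}
\log d-H(B|D_S)_\rho=H(\rho_{BD_S}\|\,\sigma)\le1+\log d\int_0^2\nu(s)\,ds .
\end{equation}
Fix $s>s'\ge0$ and let $\Pi$ be the support projector of $[\rho_{BD_S}-d^s\sigma]_+$. Then $\nu(s)\le\|\Pi\varphi\|^2$ and $\Tr(\rho_{D_S}\Tr_B\Pi)=d\,\Tr\,\sigma\Pi\le d^{1-s}$. By Markov's inequality the projector $\Gamma=\{\Tr_B\Pi<md^{1-s}\}$ satisfies $\|\Gamma\varphi-\varphi\|^2\le1/m$. The contraction $T=\Gamma\Pi$ belongs to $\A_S(s')$, so $T^*=T^*P_S(s')$ on $\K$. Therefore
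$$
\lim\nu(s)\le\|T^*\varphi\|^2\le\|P_S(s')\varphi\|^2 .
$$
Both $\nu(s)$ and $\|P_S(s)\varphi\|^2$ are nonincreasing and take values in $[0,1]$. Hence for any $\zeta>0$
$$
\lim\int_0^2\nu(s)\,ds\le2\zeta+\zeta\sum_{k\ge2}\lim\nu(k\zeta)\le2\zeta+\zeta\sum_{k\ge1}\|P_S(k\zeta)\varphi\|^2\le2\zeta+\int_0^2\|P_S(s)\varphi\|^2ds ,
$$
where the sums have finitely many nonzero terms. Now use (\ref{nu}) and let $\zeta\to0$. $\square$

\begin{lemma}\label{shift}
Let $s,s'\ge0$. The following relations hold on $\K$.\smallskip

\textup{A)} $XP_S(s+\alpha)X\le P_S(s)$.\smallskip

\textup{B)} $\Delta X\Delta=0$, where $\Delta=P_S(s)-P_S(s+\alpha)$.\smallskip

\textup{C)} If $S\cap S'=\emptyset$ and $s+s'\ge2$, then $P_S(s)P_{S'}(s')=P_S(s)XP_{S'}(s')=0$.
\end{lemma}

\emph{Proof.} A) Let $\Pi\in\A_S(s+\alpha)$ be a sequence of projectors. The inequality $(\sum_lx_l)(\sum_lx_l)^*\le r\sum_lx_lx_l^*$ gives $X\Pi X\le r\N(\Pi)$. So the projector $\Pi'=\{r\N(\Pi)\ge1/m\}$ satisfies $\|(I-\Pi')X\Pi\|^2\le1/m$. Since $\Tr_B\Pi'\le mr\,\Tr_B\Pi$, we have $\Pi'\in\A_S(s)$. Thus $X\Pi\K$ lies in the range of $P_S(s)$, and $(*)$ gives the assertion.\smallskip

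B) Let $\Pi_0$ be a sequence of projectors on $\H_{BD_S}$ with $\|\Tr_B\Pi_0\|=O(d^{1-s_1})$, where $s_1>s$. Put $\theta=m^{-7}$ and $k_0=\lceil2/\alpha\rceil$. For $k=0,\ldots,k_0-1$ define
$$
Y_k=\N(\Pi_k)-d^{-1}I_B\otimes\Tr_B\Pi_k,\qquad\Pi_{k+1}=\{Y_k\ge\theta^{k+1}\}.
$$
Expand $\Pi_k=\sum_WW\otimes Z_W$ over the Pauli strings on $B$; the operators $Z_W$ are Hermitian. By (\ref{bias})
$$
\theta^{2k+2}\,\Tr_B\Pi_{k+1}\le\Tr_BY_k^2=d\sum_{W\ne I}\lambda_W^2Z_W^2\le\frac{6m}r\,\Tr_B\Pi_k^2=\frac{6m}r\,\Tr_B\Pi_k .
$$
It follows that
\begin{equation}\label{levels}
\|\Tr_B\Pi_k\|\le m^{O(1)}d^{1-s_1-k\alpha},\qquad k\le k_0 .
\end{equation}
Since $s_1>0$, for all large $m$ we have $\Pi_{k_0}=0$ by (\ref{pinch}), and also $d^{-1}\|\Tr_B\Pi_k\|\le\theta^{k+1}$. As $Y_k\le I$, the latter bound gives $\N(\Pi_k)\le\Pi_{k+1}+2\theta^{k+1}I$. Hence the operator $V=\sum_{k=1}^{k_0}\theta^{-k}\Pi_k$ satisfies
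\begin{equation}\label{V}
\N(\Pi_0+V)\le\theta\,(V+2k_0I).
\end{equation}

Put $\Gamma=\{V<1\}$ and $T=\Gamma\Pi_0$. Since $I-\Gamma\le V$, estimate (\ref{levels}) shows that $I-\Gamma\in\A_S(s+\alpha)$. Since $T=\Pi_0-(I-\Gamma)\Pi_0$, we have $TT^*\le2(\Pi_0+V)$. So (\ref{V}) gives
$$
\|T^*\N(TT^*)T\|\le2\theta\,\|\Gamma(V+2k_0I)\Gamma\|=O(m^{-7}),
$$
and $T^*XT=0$ on $\K$ by Lemma \ref{key}.

Now let $v,w$ lie in the range of $\Delta$. They are orthogonal to the range of $P_S(s+\alpha)$, so $\Gamma v=v$ and $\Gamma w=w$ for any choice of $\Pi_0$. Hence $\|Tv-v\|\le\|\Pi_0v-v\|$, and similarly for $w$. By $(*)$ these norms can be made arbitrarily small. As $\langle Tv,XTw\rangle=0$, we obtain $\langle v,Xw\rangle=0$.\smallskip

C) Any operators $T$ on $\H_{BD_S}$ and $T'$ on $\H_{BD_{S'}}$ satisfy
\begin{equation}\label{wm}
\|T^*T'\|^2\le\|\Tr_BTT^*\|\,\|\Tr_BT'T'^*\|,
\end{equation}
which is a form of the operator weak monotonicity of \cite{LKH}. To verify it, write operators and vectors in blocks with respect to a basis of $\H_B$. The blocks of $T^*$ commute with those of $T'$, so
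$$
\langle v,T^*T'w\rangle=\sum_{i,j,k}\langle T_{ik}'^{\,*}v_j,\,T_{ij}^*w_k\rangle .
$$
Now use the Cauchy--Schwarz inequality and the identity $\Tr_BTT^*=\sum_{i,j}T_{ij}T_{ij}^*$.

If $T\in\A_S(s)$ and $T'\in\A_{S'}(s')$, the right hand side of (\ref{wm}) is exponentially small in $m$. So $T^*T'=0$ on $\K$. This right hand side does not change when $T'$ is replaced by $a_lT'$. Hence the norms $\|T^*a_lT'\|$ are exponentially small uniformly in $l$, and $T^*XT'=0$ on $\K$ by Lemma \ref{key}. $\square$

\subsection{Proof of Proposition \ref{site}}

We need one elementary fact.

\begin{lemma}\label{super}
Let $f:[0,1]\to[0,1]$ satisfy $f(x)+f(y)\le f(x+y)$ for $x+y\le1$, and let $M(t)=\int_0^tf(x)\,dx$. Then for $t\in(0,1]$
$$
M(t)\le\frac{t^2}2\quad\textrm{and}\quad M(1)-M(1-t)\ge\frac{2-t}t\,M(t).
$$
\end{lemma}

\emph{Proof.} The function $f$ is nondecreasing. Integrating $f(x)+f(t-x)\le f(t)$ over $[0,t]$ gives $2M(t)\le tf(t)$. So $M(t)/t^2$ is nondecreasing, and it is at most $M(1)\le1/2$. Integrating $f(x)+f(t)\le f(x+t)$ over $[0,1-t]$ gives
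$$
M(1)-M(t)\ge M(1-t)+(1-t)f(t)\ge M(1-t)+\frac{2(1-t)}t\,M(t).\;\square
$$

Let $\widehat P_S(s)$ be the smallest projector dominating both $P_S(s)$ and $XP_S(s)X$. It commutes with $X$. By Lemma \ref{shift}A,
$$
P_S(s+\alpha)\le\widehat P_S(s+\alpha)\le P_S(s).
$$
So $\Delta'=P_S(s)-\widehat P_S(s+\alpha)$ is a projector, and it is orthogonal to $X\Delta'X$ by Lemma \ref{shift}B. Hence $\widehat P_S(s)=\widehat P_S(s+\alpha)+\Delta'+X\Delta'X$, that is,
\begin{equation}\label{ident}
P_S(s)+XP_S(s)X=\widehat P_S(s)+\widehat P_S(s+\alpha).
\end{equation}

Put $e_S(s)=\|\widehat P_S(s)\psi\|^2$ and $\mu(S)=\int_1^2e_S(s)\,ds\in[0,1]$. By Lemma \ref{shift}C the projectors $\widehat P_S(s)$ and $\widehat P_{S'}(s')$ are orthogonal if $S\cap S'=\emptyset$ and $s+s'\ge2$. For $s=s'\ge1$ both are dominated by $\widehat P_{S\cup S'}(s)$, which gives
\begin{equation}\label{sa}
\mu(S)+\mu(S')\le\mu(S\cup S').
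\end{equation}
Taking the complement $S'=S^c$ and $s'=2-s$ gives $\int_0^1e_S(s)\,ds\le1-\mu(S^c)$.

Average the two inequalities of Lemma \ref{ent} and use (\ref{ident}). The function $e_S$ is nonincreasing and $\alpha\le1$, so $\int_0^\alpha e_S\ge\alpha\int_0^1e_S$. We obtain
\begin{equation}\label{single}
1-\lim\frac{H(B|D_S)_\rho}{\log d}\le\int_0^2e_S\,ds-\frac12\int_0^\alpha e_S\,ds\le\mu(S)+\left(1-\frac\alpha2\right)\left(1-\mu(S^c)\right).
\end{equation}

Let $\mu_k$ be the mean of $\mu(S)$ over the $k$-element sets. By (\ref{sa}) this sequence is superadditive and nondecreasing, so the function $f(\tau)=\mu_{\lfloor K\tau\rfloor}$ satisfies the hypothesis of Lemma \ref{super}. Since $K-\lfloor K\tau\rfloor\ge\lfloor K(1-\tau)\rfloor$, averaging (\ref{single}) gives
$$
1-\lim\bar h_{\lfloor K\tau\rfloor}(\rho)\le f(\tau)+\left(1-\frac\alpha2\right)(1-f(1-\tau)).
$$
The integral in (\ref{Jdef}) is a finite linear combination of the numbers $\bar h_k(\rho)$ plus a constant, so it commutes with the limit. By Lemma \ref{super}
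$$
\lim J_{m,K}(t)\le M(t)+\left(1-\frac\alpha2\right)\left(t-\frac{2-t}t\,M(t)\right),\qquad0\le M(t)\le\frac{t^2}2 .
$$
The right hand side is affine in $M(t)$. Its values at the two endpoints are $t(1-\alpha/2)$ and $t^2(1-\alpha/4)$. $\square$

\section{Applications}

\subsection{Capacities of a superadditive channel under depolarizing noise}

Let $A=BEF$, so that $\dim\H_A=d^22^r$. Consider the following channels from $A$ to $B$:
$$
\Lambda_0(\rho)=\Tr_{EF}\,\rho,\quad\Lambda_1(\rho)=\Tr_{EF}\,X\rho X,\quad\Lambda=\textstyle\frac12(\Lambda_0+\Lambda_1),\quad\Omega(\rho)=d^{-1}[\Tr\rho]\,I_B .
$$
For $\eps\in[0,1)$ put
\begin{equation}\label{channels}
\Phi_\eps=(1-\eps)\Lambda+\eps\Lambda_0,\qquad\Psi_\eps=(1-\eps)\Lambda+\eps\Omega .
\end{equation}

\begin{property}\label{cap}
Fix $\alpha\in(0,1]$ and $\eps\in[0,1)$, and let $t=1-\eps$. Then\smallskip

\textup{A)} $\displaystyle\lim_{m\to\infty}\frac{C(\Psi_\eps)}{\log d}=\max\left\{t\left(1-\frac\alpha2\right),\;t^2\left(1-\frac\alpha4\right)\right\}$;\smallskip

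\textup{B)} $\displaystyle\liminf_{m\to\infty}\frac{C_2(\Phi_\eps)}{\log d}\ge1-\frac\alpha4\,(1-\eps^2)$.
\end{property}

\emph{Proof.} We begin with the lower bounds. For any Pauli string $W$ the unitary $W\otimes W\otimes I_F$ commutes with $X$. Applying it to the input of $\Phi_\eps$ or $\Psi_\eps$ conjugates the output by $W$. Applying independent uniformly random unitaries of this form to $n$ inputs therefore makes the average output maximally mixed. So for any input state $\rho$
\begin{equation}\label{cov}
C_\chi(\Upsilon^{\otimes n})\ge n\log d-H(\Upsilon^{\otimes n}(\rho)),\qquad\Upsilon=\Phi_\eps,\Psi_\eps .
\end{equation}

Let $\rho$ be a pure state which is a product between $B$ and $EF$. Then $\Lambda_0(\rho)$ is pure, and $\Lambda_1(\rho)$ has rank at most $r$ by (\ref{X}). By (\ref{mix}) and (\ref{cov})
\begin{equation}\label{prod}
C_\chi(\Psi_\eps)\ge t\left(\log d-\textstyle\frac12\log r\right)-\log3 .
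\end{equation}
Let $\phi$ be the standard maximally entangled vector of two copies of $A$. It is a product between $B_1B_2$ and the other systems. Since $X$ is real orthogonal, $(X\otimes X)\phi=\phi$. So the state $\Lambda_x\otimes\Lambda_y(|\phi\rangle\langle\phi|)$ is pure if $x=y$ and has rank at most $r$ if $x\ne y$. The terms with $x\neq y$ have total weight $t^2/2$ in $\Psi_\eps^{\otimes2}$ and $(1-\eps^2)/2$ in $\Phi_\eps^{\otimes2}$. The terms containing $\Omega$ have total weight $1-t^2$ and entropy at most $2\log d$. By (\ref{mix}) and (\ref{cov})
$$
C_2(\Psi_\eps)\ge t^2\left(\log d-\textstyle\frac14\log r\right)-\log3,\qquad C_2(\Phi_\eps)\ge\log d-\textstyle\frac14(1-\eps^2)\log r-\log2 .
$$
Since $\log r/\log d\to\alpha$, this proves B and the lower bound in A.\smallskip

To prove the upper bound take any $n$ and any state $\rho$ of $A^n$. Let $\bar\rho$ be obtained from $\rho$ by applying $X$ to each $A_i$ independently with probability $1/2$. Entropies of subsystems below refer to $\bar\rho$. Let $S_\tau$ be the random subset of $\{1,\ldots,n\}$ containing each element independently with probability $\tau$. Put
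$$
u_i(\tau)=\mathbb{E}\,H(B_i|B_{S_\tau\setminus\{i\}})/\log d\in[-1,1].
$$
By strong subadditivity $u_i$ is nonincreasing. Differentiating with respect to each inclusion probability gives $\frac{d}{d\tau}\mathbb{E}H(B_{S_\tau})=\log d\,\sum_iu_i(\tau)$.

The state $\Psi_\eps^{\otimes n}(\rho)$ is the mean of the states $\bar\rho_{B_{S_t}}$, each completed by maximally mixed states on the other outputs. By concavity its entropy is at least $\mathbb{E}H(B_{S_t})+\eps n\log d$. Hence
\begin{equation}\label{sum}
n\log d-H(\Psi_\eps^{\otimes n}(\rho))\le\log d\,\sum_{i=1}^n\int_0^t[1-u_i(\tau)]\,d\tau .
\end{equation}

By the chain rule
$$
\sum_{i=1}^nI(B^nE^n\!:\!F_i|F_1\ldots F_{i-1})=I(B^nE^n\!:\!F_1\ldots F_n)\le4n\log d\le3nm .
$$
So at most $3n/m$ of these terms exceed $m^2$. For the corresponding indices we bound the integral in (\ref{sum}) by $2$.

Let $i$ be any other index, and fix $K$. Distribute the systems $B_j$, $j\ne i$, among $K$ groups $D_1,\ldots,D_K$ independently and uniformly, and put $G=F_1\ldots F_{i-1}$. For each distribution the marginal of $\bar\rho$ on $B_iE_iF_iDG$ is admissible. The expectation of its $\bar h_k$ equals $u_i(k/K)$. Since $u_i$ is monotone with values in $[-1,1]$,
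$$
\int_0^t[1-u_i(\tau)]\,d\tau\le\int_0^t\left[1-u_i\!\left(\frac{\lfloor K\tau\rfloor}K\right)\right]d\tau+\frac2K\le J_{m,K}(t)+\frac2K .
$$
The supremum over $\rho$ of the left hand side of (\ref{sum}) is an upper bound for $C_\chi(\Psi_\eps^{\otimes n})$. Our estimates are uniform in $n$ and $\rho$, so
$$
\frac{C(\Psi_\eps)}{\log d}\le J_{m,K}(t)+\frac2K+\frac6m .
$$
Let $m\to\infty$, apply Proposition \ref{site}, and then let $K\to\infty$. $\square$

\begin{remark}\label{thr}
The two expressions in Proposition \ref{cap}A cross at $\eps=\alpha/(4-\alpha)\le1/3$. To the leading order, codes built from entangled pairs are optimal below this noise level and product codes are optimal above it.

By (\ref{mix}) we have $C(\Psi_{1/2})\ge\frac12C_\chi(\Lambda)-\log2$. Together with (\ref{prod}) and Proposition \ref{cap}A this gives $C_\chi(\Lambda)/\log d\to1-\alpha/2$, while $C(\Lambda)/\log d\to1-\alpha/4$. For $\alpha=1$ these limits are $1/2$ and $3/4$.
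\end{remark}

\subsection{Tightness of the continuity bound for the classical capacity}

\begin{property}\label{main}
Fix $\eps\in(0,1)$ and let $\alpha=\min\{4\eps/(1+\eps),1\}$. The channels (\ref{channels}), with output dimension $d=2^m$ and input dimension $d^22^{\lceil d^\alpha\rceil}$, satisfy $\frac12\|\Phi_\eps-\Psi_\eps\|_\diamond\le\eps$ and
$$
C(\Phi_\eps)-C(\Psi_\eps)\ge C_2(\Phi_\eps)-C(\Psi_\eps)\ge(\kappa(\eps)-o(1))\log d\quad\textrm{as}\quad m\to\infty,
$$
where $\kappa(\eps)$ is defined in (\ref{kappa}).
\end{property}

\emph{Proof.} The first assertion holds because $\Phi_\eps-\Psi_\eps=\eps(\Lambda_0-\Omega)$. Our choice of $\alpha$ gives $\eps\ge\alpha/(4-\alpha)$, so the maximum in Proposition \ref{cap}A equals $(1-\eps)(1-\alpha/2)$. It remains to note that
$$
1-\frac\alpha4(1-\eps^2)-(1-\eps)\left(1-\frac\alpha2\right)=\eps+\frac\alpha4(1-\eps)^2=\kappa(\eps).\;\square
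$$

Let $\omega_d(\eps)$ be the supremum of $|C(\Phi)-C(\Psi)|$ over all channels with a common finite-dimensional input and $d$-dimensional output such that $\frac12\|\Phi-\Psi\|_\diamond\le\eps$.

\begin{corollary}\label{tight}
For any fixed $\eps\in(0,1)$
$$
\eps<\kappa(\eps)\le\liminf_{d\to\infty}\frac{\omega_d(\eps)}{\log d}\le\limsup_{d\to\infty}\frac{\omega_d(\eps)}{\log d}\le\min\{2\eps,1\},
$$
and $\kappa(\eps)\ge2\eps-3\eps^2$. Continuity bound (\ref{CB-C}) is tight. Moreover, there is no constant $c<2$ and no finite function $f$ such that $\omega_d(\eps)\le c\,\eps\log d+f(\eps)$ for all $d$ and $\eps$.
\end{corollary}

\emph{Proof.} The upper bound follows from (\ref{CB-C}) and the inequality $C\le\log d$. The lower bound follows from Proposition \ref{main} with $m=\lfloor\log_2d\rfloor$, by embedding the output into $\mathbb{C}^d$. For $\eps\le1/3$ we have
$$
\kappa(\eps)=2\eps-\eps^2\,\frac{3-\eps}{1+\eps}\ge2\eps-3\eps^2,
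$$
while for $\eps\ge1/3$ we have $2\eps-3\eps^2\le\eps$. So the lower limit of $\omega_d(\eps)/(2\eps\log d+g(\eps))$ is at least $1-3\eps/2$. Since $\eps$ can be arbitrarily small, this gives the last two assertions. $\square$

\subsection{The limit of two-use encodings}

The channels (\ref{channels}) have a common component of weight $1-\eps$, and the lower bound on $C(\Phi_\eps)$ comes from two uses. For $\eps\le1/3$ no example with these two features has a larger main term.

\begin{property}\label{two}
Let $\Phi=(1-\eps)\Upsilon+\eps\Upsilon_1$ and $\Psi=(1-\eps)\Upsilon+\eps\Upsilon_2$, where $\Upsilon,\Upsilon_1,\Upsilon_2$ are any channels with $d$-dimensional output. Then
$$
|C_2(\Phi)-C_2(\Psi)|\le\left(\eps+\frac{\eps(1-\eps)^2}{1+\eps}\right)\log d+h_2(\eps).
$$
For each fixed $\eps\in(0,1/3]$ the coefficient of $\log d$ cannot be decreased.
\end{property}

\emph{Proof.} Put $t=1-\eps$, $x=C_\chi(\Upsilon)$ and $y=C_2(\Upsilon)$. The Holevo capacity is additive when one of the two channels is noiseless (see \cite{King}). So $C_\chi(\Upsilon'\otimes\Upsilon)\le C_\chi(\id_B\otimes\Upsilon)=\log d+x$ for any channel $\Upsilon'$ with $d$-dimensional output. In particular, $2y\le\log d+x$. Convexity of $C_\chi$ as a function of a channel gives
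$$
C_2(\Phi)\le t^2y+\eps t(\log d+x)+\eps^2\log d .
$$
By (\ref{mix}), both $tx$ and $t^2y$ are at most $C_2(\Psi)+h_2(\eps)$. Take their convex combination with the weights $w=2\eps/(1+\eps)$ and $1-w$. We obtain
$$
C_2(\Phi)-C_2(\Psi)-h_2(\eps)\le\frac{wt^2}2(\log d+x)-wtx+\eps tx+\eps\log d=\left(\eps+\frac{wt^2}2\right)\log d,
$$
since the terms containing $x$ cancel. Exchanging $\Phi$ and $\Psi$ completes the proof of the bound. The last assertion follows from Proposition \ref{main} and the inequality $C_2(\Psi_\eps)\le C(\Psi_\eps)$. $\square$\medskip

We do not know whether longer blocks, or pairs of channels without such a common component, can raise the coefficient $\kappa(\eps)$ in Corollary \ref{tight}.

\end{document}
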